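# On the gap in second-order conditions for weak sharp minima of set-constrained optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order weak sharp minimizers satisfy a necessary condition that holds uniformly along the solution set. We ask which derivatives of the objective at a single solution make this condition sufficient. The feasible set may be nonconvex and is assumed locally diffeomorphic to a finite union of convex polyhedral cones. We prove that the condition is sufficient for every objective with a given gradient if and only if the critical cone is a smooth manifold with boundary away from the origin. In that case we also find the exact growth modulus. When the Hessian is given as well, we obtain an exact criterion whenever the critical cone and its subcone of zero curvature are convex. For smooth solution sets of positive dimension, this criterion is the strong second-order condition modulo the tangent space. Finally, we show that no condition built from derivatives and tangent sets at individual solutions can characterize second-order weak sharp minima, even under two bound constraints.

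**Key words.** second-order weak sharp minima, nonisolated solutions, no-gap optimality condition, critical cone, strong second-order condition, disjunctive constraints

## 1 Introduction

We consider the set-constrained problem
$$\min f(x)\quad\text{s.t.}\quad g(x)\in K, \tag{1}$$
with $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ of class $C^2$ and $K$ closed. Put $\Phi:=g^{-1}(K)$, fix a local minimizer $\bar x$, and let $S:=\{x\in\Phi\mid f(x)=f(\bar x)\}$. Near $\bar x$, this is the local solution set. The point $\bar x$ is a *local second-order weak sharp minimizer* if, for some $\kappa,\delta>0$,
$$f(x)\ge f(\bar x)+\kappa\operatorname{dist}(x,S)^2\qquad\forall x\in\Phi\cap B_\delta(\bar x). \tag{2}$$
The supremum of such $\kappa$ is the *growth modulus*.

Let $C(x):=\{d\in T_\Phi(x)\mid\nabla f(x)d\le0\}$ be the critical cone. Ma, Ouyang, Ye and Zhang [10, Theorem 3.3 and its proof] showed that (2) implies
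$$\nabla f(x)w+\nabla^2f(x)(d,d)\ge2\kappa\operatorname{dist}(d,T_S(x))^2\qquad\forall d\in C(x),\ w\in T^2_\Phi(x;d), \tag{3}$$
for all $x\in S$ near $\bar x$. This extends [4, Theorem 3.148] to nonconvex $K$. We say that *condition* (N) holds if (3) is valid for some $\kappa>0$ and all $x\in S$ near $\bar x$. The second-order inequalities in [10, Section 3], stated with multipliers or $\varepsilon$-proximal normals, follow from (3).

Conditions of this type are known to be sufficient for isolated solutions of nonlinear programs [4], for unconstrained problems (see [13]), and for convex programs [3]. For convex $K$ under Robinson's constraint qualification, a converse is given in [4, Theorem 3.155]. It requires uniform second-order regularity and uniform approximation of the critical cones along $S$. Other sufficient conditions and characterizations test more directions, or use sequences of points together with their projections onto $S$ [2, 17, 18]. Those in [10, Section 4] use tangent sets taken with respect to $S$. Parametric programming suggests that some extra hypothesis is needed: without strict complementarity, second-order sufficiency gives neither uniqueness of perturbed local minimizers [16] nor growth that is uniform in the parameter [8].

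We ask the following question, which does not seem to have been studied. *For which gradients and Hessians of $f$ at the single point $\bar x$ does* (N) *imply* (2)? We work under Assumption 2.1, which covers affine disjunctive constraints, nonlinear programs under the linear independence constraint qualification (LICQ), and programs with complementarity constraints under MPCC-LICQ. Our results are as follows.

1. Condition (N) implies (2) for every objective with a given gradient if and only if $C(\bar x)\setminus\{0\}$ is a smooth manifold with boundary (Theorem 4.6). For a nonlinear program under LICQ, this means that at most one active inequality has a zero multiplier, or that $\dim C(\bar x)=2$. The growth modulus is then
$$\inf\left\{\frac{\langle Qd,d\rangle}{2\operatorname{dist}(d,Z)^2}\ \middle|\ d\in C(\bar x)\setminus Z\right\}, \tag{4}$$
where $Q$ is the Hessian of the Lagrangian at $\bar x$ and $Z:=\{d\in C(\bar x)\mid\langle Qd,d\rangle=0\}$.

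2. When the Hessian is also given and $C(\bar x)$ and $Z$ are convex, we give an exact criterion in terms of tilted quadratic programs (Theorem 4.3). If $Z$ is a nonzero subspace, the criterion is positivity of $Q$ on $\operatorname{span}C(\bar x)\setminus Z$ (Corollary 4.4).

3. The gap cannot be closed by adding higher derivatives, or the tangent sets of [10], to (N) (Theorem 3.5).

Section 2 collects notation and polyhedral estimates. Section 3 derives necessary conditions for the absence of a gap, and Section 4 proves that they are sufficient. Section 5 concludes.

## 2 Notations and Preliminary Results

We write $B_r(x)$ for the closed ball, $\operatorname{ri}$ for the relative interior and $\operatorname{span}$ for the linear hull. For a symmetric matrix $Q$, put $Q[d]:=\langle Qd,d\rangle$. Vectors are identified with linear functionals, and $\inf\emptyset=+\infty$. The contingent cone $T_A(x)$ to a closed set $A$ at $x\in A$ satisfies
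$$\operatorname{dist}(d,T_A(x))=\liminf_{t\downarrow0}t^{-1}\operatorname{dist}(x+td,A). \tag{5}$$
The outer second-order tangent set $T_A^2(x;d)$ consists of the limits of sequences $w_k$ with $x+t_kd+\frac12t_k^2w_k\in A$ for some $t_k\downarrow0$.

A *polyhedral cone* is a finite union of convex polyhedral cones, called its pieces. Near each of its points $z$, such a cone $A$ coincides with $z+T_A(z)$, and $T_A(z)+\mathbb Rz=T_A(z)$. A *half-subspace* is a set $\{d\in V\mid\ell(d)\ge0\}$, where $V$ is a subspace and $\ell$ is linear, possibly zero. Thus $A$ is a smooth manifold with boundary near $z$ exactly when $T_A(z)$ is a half-subspace.

We use four classical results.

- *Hoffman's bound* [7]. For each matrix $A$ there is $\gamma$ such that $\operatorname{dist}(x,\{y\mid Ay\le b\})\le\gamma\|(Ax-b)_+\|$ for all $x$ and all $b$ for which the set is nonempty.
- *The Frank–Wolfe theorem* [6]. A quadratic function that is bounded below on a nonempty convex polyhedron attains its infimum there.
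- *Robinson's theorem* [15], in homogeneous form. If the graph of a set-valued map $M$ is a polyhedral cone, there is $\gamma>0$ with $\operatorname{dist}(y,M^{-1}(0))\le\gamma\|p\|$ whenever $p\in M(y)$.
- *The Bunt–Motzkin theorem* [11]. If a closed subset of a Euclidean space is not convex, then some point has more than one projection onto it.

**Assumption 2.1.** There are a polyhedral cone $P$ and a local $C^2$ diffeomorphism $\Psi$, with $\Psi(0)=\bar x$ and $\nabla\Psi(0)=I$, such that $\Psi(\xi)\in\Phi\iff\xi\in P$ for $\xi$ near $0$.

Suppose that $K$ is a finite union of convex polyhedra. The assumption clearly holds if $g$ is affine. It also holds under nondegeneracy, that is, if $\nabla g(\bar x)\mathbb R^n+Y=\mathbb R^m$ for a subspace $Y$ with $T_K(g(\bar x))+Y=T_K(g(\bar x))$. Indeed, if $\pi$ is the projector onto $Y^\perp$, the submersion theorem gives $\Psi$ such that $\pi\circ g\circ\Psi$ is affine. LICQ and MPCC-LICQ are special cases. In these situations $\nabla^2(f\circ\Psi)(0)$ is the Hessian of the Lagrangian at $\bar x$.

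Passing from $f$ to $f\circ\Psi$ preserves the left side of (3), by the chain rule, and changes distances by factors that tend to $1$ at $\bar x$. Hence it preserves (N), (2) and the growth modulus. We therefore assume from now on that
$$\Phi=P,\qquad\bar x=0,\qquad f(0)=0.$$
For a local minimizer $x$ and $d\in C(x)$, the set $T_P^2(x;d)$ contains $0$ and $\nabla f(x)$ is nonnegative on it. So (3) becomes
$$\nabla^2f(x)(d,d)\ge2\kappa\operatorname{dist}(d,T_S(x))^2\qquad\forall d\in C(x). \tag{6}$$
Its necessity follows directly from (5), by applying (2) at $x+td$.

**Definition 2.2.** A pair $(v,Q)$, with $v\in\mathbb R^n$ and $Q$ symmetric, is *admissible* if $v$ is nonnegative on $P$ and $Q[\cdot]$ is nonnegative on $C:=P\cap v^\perp$. An admissible pair is *gap-free* if (N) implies (2) for every $C^2$ function $f$ that has a local minimum on $P$ at $0$ and satisfies $(\nabla f(0),\nabla^2f(0))=(v,Q)$.

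The derivatives at a local minimizer always form an admissible pair. For an admissible pair, put $Z:=\{d\in C\mid Q[d]=0\}$, and for $z\in Z\setminus\{0\}$ put
$$C_z:=T_C(z)\cap(Qz)^\perp,\qquad Z_z:=T_Z(z),\qquad L_z:=\operatorname{span}Z_z.$$

The next estimate is known (cf. [9]); we include a short proof.

**Lemma 2.3.** *If $Q[\cdot]\ge0$ on a polyhedral cone $A$, then its zero set $A_0$ in $A$ is a polyhedral cone, and $Q[d]\ge c\operatorname{dist}(d,A_0)^2$ on $A$ for some $c>0$.*

**Proof.** We may assume that $A$ is convex, with normal cone map $N_A$. The graph of $M(y):=Qy+N_A(y)$ is a polyhedral cone, and $M^{-1}(0)=A_0$. Take $\gamma$ from Robinson's theorem. For $d\in A$, let $y$ minimize $Q[y]+\gamma^{-1}\|y-d\|^2$ over $A$. Then $\|y-d\|^2\le\gamma Q[d]$ and $\gamma^{-1}(d-y)\in M(y)$. Hence $\operatorname{dist}(y,A_0)\le\|y-d\|$, and so $\operatorname{dist}(d,A_0)^2\le4\gamma Q[d]$. ∎

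**Lemma 2.4.** *Let $(v,Q)$ be admissible.*

*(i) The function $f_0(x):=\langle v,x\rangle+\frac12Q[x]$ satisfies $f_0(x)\ge c\operatorname{dist}(x,Z)^2$ on $P$ near $0$, for some $c>0$.*

*(ii) For $z\in Z\setminus\{0\}$, we have $C_z+\mathbb Rz=C_z$, and $Q[\cdot]$ is nonnegative on $C_z$ with zero set $Z_z$.*

*(iii) If $Z_z$ is convex, then $Q[\cdot]=0$ on $L_z$ and $Z_z=L_z\cap C_z$. If $C_z$ is convex too and $a,w\in C_z$, then $u\mapsto\langle Qu,w\rangle$ is bounded below on $L_z\cap(C_z-a)$.*

**Proof.** (i) For $x\in P$, Hoffman's bound gives $x'\in C$ with $\|x-x'\|\le\gamma\langle v,x\rangle$. For small $x$ we get $f_0(x)\ge\frac12Q[x']+\|x-x'\|/(2\gamma)$. Now apply Lemma 2.3.

(ii) The first claim holds since $\langle Qz,z\rangle=0$. For $d\in T_C(z)$ and small $t>0$, we have $z+td\in C$ and $Q[z+td]=2t\langle Qz,d\rangle+t^2Q[d]$. As $Z$ is polyhedral, the other claims follow.

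(iii) The set $Z_z$ has interior points in $L_z$, which gives the first two claims. Each $u\in Z_z$ minimizes $Q[\cdot]$ over the convex cone $C_z$, so $\langle Qu,w\rangle\ge0$. Finally, $Z_z$ is the recession cone of the polyhedron $L_z\cap(C_z-a)$. ∎

The following lemma is a directional form of active-set identification (cf. [5]).

**Lemma 2.5.** *Let $(v,Q)$ be admissible and let $z\in Z$ be a unit vector. There are $c>0$ and an open convex cone $W\ni z$, not containing $0$, such that $C_z\cap W\subset P$, $Z\cap W=Z_z\cap W$, and the following holds. If $f$ is any $C^2$ function with $(\nabla f(0),\nabla^2f(0))=(v,Q)$, then for every sufficiently small $y\in P\cap W$ there is $y'\in P\cap C_z$ with $\|y-y'\|\le\|y\|$ and*
$$f(y)\ge f(y')+c\|y\|\,\|y-y'\|. \tag{7}$$

**Proof.** Any sufficiently narrow circular cone $W$ around $z$ has the first two properties and meets only the pieces of $P$ that contain $z$. Fix such a piece, with unit generators $e_i$. Let $J$ index the generators that are not orthogonal to both $v$ and $Qz$. If $\langle v,e_i\rangle=0$, then $z+te_i\in C$ for $t\ge0$, so $\langle Qz,e_i\rangle\ge0$. Hence there are $c,\tau_0>0$ with
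$$\langle v+\tau Qz,e_i\rangle\ge2c\tau\qquad(i\in J,\ 0<\tau\le\tau_0).$$

Write a point of the piece as $y=\sum_i\alpha_ie_i$ with $\alpha_i\ge0$. Put $y':=\sum_{i\notin J}\alpha_ie_i\in P\cap C_z$ and $\alpha:=\sum_{i\in J}\alpha_i\ge\|y-y'\|$. Since $v+\tau_0Qz$ annihilates $y'$ and $z$,
$$2c\tau_0\alpha\le\|v+\tau_0Qz\|\,\big\|y-\|y\|z\big\|.$$
After narrowing $W$, we thus have $\alpha\le\|y\|$ and $\|Q(\xi-\|y\|z)\|\le\frac c2\|y\|$ for $y\in W$ and $\xi\in[y',y]$. For small $y$ it follows that $\|\nabla f(\xi)-v-\|y\|Qz\|\le c\|y\|$. Therefore $\nabla f(\xi)(y-y')\ge c\|y\|\alpha$, and integration gives (7). ∎

In particular, if $0$ is a local minimizer, then all small points of $S\cap W$ lie in $C_z$.

For $q\in\mathbb R^n$, put $h_q(y):=\frac12Q[y]+\langle q,y\rangle$. A point $y$ of a convex cone $G$ is stationary for $h_q$ on $G$ if $Qy+q$ is nonnegative on $G$ and orthogonal to $y$. In that case
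$$h_q(y')-h_q(y)\ge\tfrac12Q[y'-y]\qquad\forall y'\in G. \tag{8}$$

**Definition 2.6.** We call $z\in Z\setminus\{0\}$ a *convex direction* if $C_z$ and $Z_z$ are convex. A *flat* is then a set $(a+L_z)\cap C_z$ with $a\in C_z$. It is *$q$-stationary* if all its points are stationary for $h_q$ on $C_z$. We consider the condition

> $(\mathrm F_z)$ For every $q\in\mathbb R^n$, every $q$-stationary flat equals $\operatorname{argmin}_{C_z}h_q$.

This condition depends only on $(P,v,Q)$ and $z/\|z\|$. If $C$ and $Z$ are convex, then every $z\in Z\setminus\{0\}$ is a convex direction.

**Lemma 2.7.** *Let $z$ be a convex direction. If $Q[\cdot]>0$ on $\operatorname{span}C_z\setminus L_z$, then $(\mathrm F_z)$ holds. The converse is true when $Z_z$ is a subspace.*

**Proof.** The first claim follows from (8). If $Z_z=L_z$, then $\pm Qu$ are nonnegative on $C_z$ for $u\in L_z$, so $QL_z\perp C_z$. Take $a\in\operatorname{ri}C_z$ and $q:=-Qa$. The flat $a+L_z$ is $q$-stationary, so $(\mathrm F_z)$ gives $Q[y-a]>0$ for $y\in C_z\setminus(a+L_z)$. Since $C_z-a$ is a neighborhood of $0$ in $\operatorname{span}C_z$, the converse follows. ∎

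## 3 Necessary conditions for the absence of a gap

We begin with a small example that shows how a gap arises.

**Example 3.1.** Let $P=\mathbb R_+^2\times\mathbb R$ and
$$f(x)=(x_1+x_2-x_3^2)^2+x_1x_2+x_2^3 .$$
Then $S=\{(t^2,0,t)\mid t\in\mathbb R\}$. For $t\ne0$, the critical cone is $\{d\mid d_2=0\}$ and the Hessian form on it is $2(d_1-2td_3)^2$. At the origin, the critical cone is $P$ and the form is $2(d_1+d_2)^2+2d_1d_2$. So (6) holds on $S$ with $\kappa=1$. However, $y_t=(0,t^2,t)$ satisfies $f(y_t)=t^6$ and $\operatorname{dist}(y_t,S)\ge t^2$, so (2) fails.

Without the term $x_2^3$, the points $y_t$ would form a second branch of solutions. That term removes the branch, and (N) does not detect the removal. The next result carries out this construction for a prescribed pair $(v,Q)$. Let $\eta(t):=e^{-1/t}$ for $t>0$ and $\eta(t):=0$ for $t\le0$.

**Proposition 3.2.** *Let $(v,Q)$ be admissible, and let $z\in Z$ be a unit vector with $Z_z$ convex. Write $G:=C_z$ and $L:=L_z$, and assume that $G$ is convex or $G+L=G$. For some $q\in\mathbb R^n$ and $a\in G$, put*
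$$\Gamma:=\operatorname{argmin}_Gh_q,\qquad\Sigma:=(a+L)\cap G.$$
*Suppose that $\Sigma\ne\Gamma$ and that $\Sigma$ is a relatively open subset of $\Gamma\cap\ker\ell$, for some linear $\ell$ that is nonnegative on $G$. Then $(v,Q)$ is not gap-free, and the counterexample can be chosen of class $C^\infty$.*

**Proof.** *Step 1: construction.* Fix $b\in\Gamma\setminus\Sigma$. For $s\ge0$, let $\Sigma_s:=(sa+L)\cap G$. Then $\Sigma_0=Z_z$, and $\Sigma_s=s\Sigma$ for $s>0$. The map $s\mapsto\Sigma_s$ is Lipschitz in the Hausdorff distance, say with constant $\Lambda$. This follows from Hoffman's bound if $G$ is convex, and is clear if $G+L=G$.

Take $W$ from Lemma 2.5 and $\rho\in(0,1)$ with $\{x\ne0\mid\langle x,z\rangle\ge\rho\|x\|\}\subset W$. Define
$$\phi(x):=\epsilon\,\eta(\langle x,z\rangle-\rho\|x\|).$$
This function is $C^\infty$, and all its derivatives vanish wherever it vanishes. Choose $\epsilon>0$ so that $\operatorname{Lip}(\phi)\max\{\Lambda,\|b\|\}\le\frac12$, and put $X:=\{x\mid x\in\Sigma_{\phi(x)}\}$.

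As in Nadler's fixed point theorem [12], start at $x_0=x$ and let $x_{j+1}$ be the projection of $x_j$ onto $\Sigma_{\phi(x_j)}$. Each step is at most half as long as the preceding one, and the limit lies in $X$. Hence
$$\operatorname{dist}(x,X)\le2\operatorname{dist}(x,\Sigma_{\phi(x)}). \tag{9}$$

The quadratic form $H(x,s):=\frac12Q[x]+s\langle q,x\rangle-s^2h_q(a)$ is nonnegative on $G\times\mathbb R_+$. For $s>0$ it vanishes there exactly when $x/s\in\Gamma$. With $\psi(x):=\operatorname{dist}(x-\phi(x)a,L)$, define
$$f(x):=\langle v,x\rangle+H(x,\phi(x))+\phi(x)^2\ell(x)+\phi(x)\psi(x)^2 .$$
This function is $C^\infty$. At each zero of $\phi$, including $0$, it has the same Taylor series as $f_0$.

*Step 2: the solution set.* On $G$, each term of $f$ is nonnegative. So (7) gives
$$f(y)\ge c\|y\|\operatorname{dist}(y,G)\qquad\text{for small }y\in P\cap W. \tag{10}$$
Where $\phi=0$, Lemma 2.4(i) applies. Hence $0$ is a local minimizer, and near $0$ we have
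$$S=\{x\in Z\mid\phi(x)=0\}\cup\{x\in X\mid\phi(x)>0\},\qquad S\cap W=X\cap W.$$

*Step 3: condition* (N). Let $x\in S$ be small, and suppose first that $\phi(x)=0$. By Lemma 2.4(i), $f_0$ satisfies (6) with $Z$ in place of $S$ and a constant independent of $x$. So it suffices to show that $T_Z(x)\subset T_S(x)$.

Let $x'\in Z$ be small. If $\phi(x')=0$, then $x'\in S$. Otherwise $x'\in\Sigma_0$, and (9) gives a point of $X$ within $2\Lambda\phi(x')$ of $x'$. This point lies in $W$, by the choice of $\rho$ and because $\phi(x')=o(\|x'\|)$. In both cases $\operatorname{dist}(x',S)\le2\Lambda\phi(x')$, which is $o(\|x'-x\|)$ as $x'\to x$. The inclusion follows.

Now suppose that $\phi(x)>0$. Let $d\in C(x)$ and $x_t:=x+td$. For small $t>0$ we have $x_t\in P$ and $f(x_t)=O(t^2)$. By (10), $d\in T_G(x)$, so $x_t\in G$. Moreover,
$$0\le t\ell(d)=\ell(x_t)\le f(x_t)/\phi(x_t)^2,$$
which forces $\ell(d)=0$.

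Apply Lemma 2.3 to $H$ on $(G\cap\ker\ell)\times\mathbb R_+$. Since $\Sigma$ is open in $\Gamma\cap\ker\ell$, the zero set of $H$ in this cone agrees near $(x,\phi(x))$ with $\{(y,s)\mid y\in\Sigma_s\}$. Using (9), we obtain for small $t$
$$f(x_t)\ge H(x_t,\phi(x_t))\ge\frac{c'}{(1+\Lambda)^2}\operatorname{dist}(x_t,\Sigma_{\phi(x_t)})^2\ge\frac{c'}{4(1+\Lambda)^2}\operatorname{dist}(x_t,S)^2,$$
where $c'>0$ is independent of $x$ and $d$. Dividing by $t^2$ and using (5) gives (6).

*Step 4: failure of growth.* For $y\in G$ we have $h_q(y+\tau z)=h_q(y)+\tau\langle q,z\rangle$. As $h_q$ is bounded below on $G$, it follows that $\langle q,z\rangle=0$ and $\Gamma+\mathbb Rz=\Gamma$. Also $\ell(z)=0$ and $z\in L$.

For small $t>0$, the contraction $s\mapsto\phi(tz+sb)$ has a fixed point $s_t$ with $0<s_t\le2\phi(tz)=o(t)$. The point $y_t:=tz+s_tb$ lies in $G\cap W\subset P$, and
$$f(y_t)=s_t^3\big(\ell(b)+\operatorname{dist}(b-a,L)^2\big),\qquad\psi(y_t)=s_t\operatorname{dist}(b-a,L)>0.$$
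The function $\psi$ is Lipschitz and vanishes on $X$, while the distance from $y_t$ to the complement of $W$ is of order $t$. Hence $\operatorname{dist}(y_t,S)\ge c''s_t$ for some $c''>0$, and (2) fails. ∎

**Theorem 3.3.** *If $(v,Q)$ is gap-free, then $(\mathrm F_z)$ holds for every convex direction $z$.*

**Proof.** Suppose that $(\mathrm F_z)$ fails for a convex direction $z$ with $\|z\|=1$. Write $G:=C_z$ and $L:=L_z$. We verify the hypotheses of Proposition 3.2.

Let $\Sigma$ be a $q$-stationary flat different from $\operatorname{argmin}_Gh_q$. Take $a\in\operatorname{ri}\Sigma$. Since $a+Z_z\subset\Sigma$, the affine hull of $\Sigma$ is $a+L$. Let $F$ be the face of $G$ with $a\in\operatorname{ri}F$, and put $E:=\operatorname{span}F$. Then $\Sigma\subset F$, $L\subset E$ and $Z_z\subset F$. Stationarity of $a+u$, for small $u\in L$, gives
$$Qa+q\perp E,\qquad QL\perp E,\qquad q\perp L. \tag{11}$$
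Thus $h:=h_q-h_q(a)$ equals $\frac12Q[\,\cdot-a]$ on $E$ and vanishes on $\Sigma$. By the choice of $\Sigma$, there is $b\in G\setminus\Sigma$ with $h(b)\le0$.

*Step 1: we may assume that $Q[\cdot]>0$ on $E\setminus L$.* Let $\bar u\in\operatorname{ri}Z_z$, and let $F_0$ be the face of $G$ with $\bar u\in\operatorname{ri}F_0$. Then $Z_z\subset F_0\subset F$. For $w\in\operatorname{span}F_0$ and small $t$, we have $\bar u+tw\in G$ and $Q[\bar u+tw]=t^2Q[w]$. Hence $Q[\cdot]>0$ on $\operatorname{span}F_0\setminus L$.

If this positivity fails for $F$, there are faces $F_0\subset F_1\subset F_2\subset F$, with $F_1$ a facet of $F_2$, such that it holds for $F_1$ and fails for $F_2$. Choose $d\in\operatorname{span}F_2\setminus\operatorname{span}F_1$ with $Q[d]\le0$, and choose $a_1\in\operatorname{ri}F_1$. After multiplying $d$ by a nonzero scalar, $a_1+d\in F_2$.

Let $\ell_2$ be linear and nonnegative on $G$, with $G\cap\ker\ell_2=F_2$. Put $q_1:=\tau\ell_2-Qa_1$. For $u\in L\cap(G-a_1)$, the gradient of $h_{q_1}$ at $a_1+u\in F_1$ is $\tau\ell_2+Qu$. It vanishes on $F_2$ by (11). For large $\tau$, it is nonnegative on the remaining generators of $G$, uniformly in $u$, by Lemma 2.4(iii). So the flat through $a_1$ is $q_1$-stationary. The point $a_1+d$ lies outside this flat, and $h_{q_1}(a_1+d)\le h_{q_1}(a_1)$. We may therefore replace $(q,a,b,F)$ by $(q_1,a_1,a_1+d,F_1)$.

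*Step 2: estimates.* Now $h>0$ on $F\setminus\Sigma$, so $b\notin F$. Let $\ell$ be linear and nonnegative on $G$, with $G\cap\ker\ell=F$. For $y\in G$, let $y_1$ be its projection onto $F$, and let $p$ be the projection of $y_1$ onto $\Sigma$. Hoffman's bound gives
$$\|y-y_1\|\le\gamma_1\ell(y),\qquad\|y_1-p\|\le\gamma_1\operatorname{dist}(y_1-p,L).$$
By Step 1, $Q[y_1-p]\ge c\|y_1-p\|^2$ for a constant $c>0$. Applying (8) at $p$ and completing the square, we find $\gamma>0$ with
$$h(y)\ge\tfrac12Q[(y_1-p)+(y-y_1)]\ge-\gamma\ell(y)^2\qquad\forall y\in G. \tag{12}$$
Lemma 2.3 and $q\perp L$ also give $c'>0$ with
$$h(y)\ge c'\operatorname{dist}(y,L)^2-\|q\|\operatorname{dist}(y,L)-h_q(a)\qquad\forall y\in G.$$
As $\ell$ vanishes on $L$, it is therefore bounded on $\{y\in G\mid h(y)\le0\}$.

*Step 3: choice of the tilt.* By Step 2,
$$\sigma:=\sup\{-h(y)/\ell(y)\mid y\in G\setminus F\}$$
is finite and nonnegative. We claim that the supremum is attained. If $\sigma=0$, it is attained at $b$. If $\sigma>0$, then along a maximizing sequence $\ell$ is bounded and, by (12), eventually at least $\sigma/(2\gamma)$. So $h+\sigma\ell$ has infimum $0$ on the polyhedron $G\cap\{\ell\ge\sigma/(2\gamma)\}$, and the Frank–Wolfe theorem proves the claim.

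Consequently, $\Gamma:=\operatorname{argmin}_Gh_{q+\sigma\ell}$ satisfies $\Gamma\cap\ker\ell=\Sigma\ne\Gamma$. By Proposition 3.2, $(v,Q)$ is not gap-free. ∎

**Corollary 3.4.** *Let $v$ be nonnegative on $P$ and $C=P\cap v^\perp$. If $T_C(z)$ is not a half-subspace for some $z\in C\setminus\{0\}$, then there is a positive semidefinite $Q$ such that $(v,Q)$ is not gap-free.*

**Proof.** Put $G:=T_C(z)$ and $L:=\mathbb Rz$, so that $G+L=G$.

If $G$ is not convex, let $Q[d]:=\operatorname{dist}(d,L)^2$. Then $C_z=G$ and $Z_z=L$. By the Bunt–Motzkin theorem, some $p\in z^\perp$ has at least two projections onto $G\cap z^\perp$. It has finitely many, at most one in each piece. Hence $\operatorname{argmin}_Gh_{-p}$ consists of finitely many translates of $L$, and at least two. Proposition 3.2 applies with $\ell=0$.

If $G$ is convex but not a half-subspace, then $G\cup(-G)\ne\operatorname{span}G$. Choose $w\in\operatorname{span}G$ with $\pm w\notin G$, and let $Q[d]:=\operatorname{dist}(d,\operatorname{span}\{z,w\})^2$. Again $C_z=G$ and $Z_z=L$, but $Q[w]=0$. Now apply Lemma 2.7 and Theorem 3.3. ∎

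One might hope to close the gap with higher derivatives, or with the relative tangent sets $T_{\Phi,S}(x)$, $T^2_{\Phi,S}(x;d)$ and $T''_{\Phi,S}(x;d)$ of [18] and [10, Section 4]. These are defined like the ordinary first-order, outer second-order and asymptotic second-order tangent sets, with $\Phi-x$ replaced by $\Phi-u_k$ along sequences $S\ni u_k\to x$. The next theorem rules this out.

**Theorem 3.5.** *Let $\Phi=\mathbb R^2_+\times\mathbb R$. There are $C^\infty$ objectives $f^+$ and $f^-$, with solution sets $0\in S^-\subset S^+$, such that $f^+$ satisfies* (2) *at $0$, while $f^-$ has no growth of any finite order there. Nevertheless, at every $x\in S^-$:*

*(a) $f^+$ and $f^-$ have the same Taylor series;*

*(b) $\operatorname{dist}(y,S^+)-\operatorname{dist}(y,S^-)=O(\|y-x\|^p)$ as $y\to x$, for every $p$, and $S^+$ and $S^-$ have the same limiting normal cone;*

*(c) the three relative tangent sets are the same for $S^+$ and $S^-$.*

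*Consequently, no condition of the form "for some $\kappa>0$, property $\mathcal P(x,\kappa)$ holds at all $x\in S$ near $\bar x$" characterizes* (2), *if $\mathcal P$ depends only on $\kappa$, $x$, $\Phi$ and the data compared in (a)–(c).*

**Proof.** Let $\omega(t):=\eta(t^2)$ and
$$f^+(x):=(x_1+x_2-\omega(x_3))^2+x_1x_2,\qquad f^-(x):=f^+(x)+\eta(x_3)\eta(x_2-x_1).$$
The set $S^+$ is the union of the curves $(\omega(t),0,t)$ and $(0,\omega(t),t)$. The set $S^-$ is obtained by deleting the points $y_t:=(0,\omega(t),t)$ with $t>0$.

If $0\le x_2\le x_1$, then
$$\operatorname{dist}(x,S^+)^2\le(x_1-\omega(x_3))^2+x_2^2\le2(x_1+x_2-\omega(x_3))^2+3x_2^2\le3f^+(x).$$
By symmetry, $f^+$ satisfies (2). For small $t>0$, we have $\operatorname{dist}(y_t,S^-)\ge\omega(t)$ and $f^-(y_t)\le\eta(\omega(t))$. So $f^-$ has no growth of finite order.

Near each $x\in S^-\setminus\{0\}$ the two objectives coincide, so only $x=0$ needs checking. There (a) is clear. Each $y_t$ lies within $\sqrt2\,\omega(t)$ of $S^-$, and both limiting normal cones equal $\mathbb R^2\times\{0\}$. This gives (b). For (c), the point $u:=(0,\omega(t),-t)$ belongs to $S^-$ and satisfies $\|u\|=\|y_t\|$ and $\Phi-u=\Phi-y_t$.

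A necessary condition of the stated form holds for $f^+$. It therefore holds for $f^-$, and so it is not sufficient. ∎

## 4 Sufficient conditions for the absence of a gap

We now prove the converses of Theorem 3.3 and Corollary 3.4. The idea is that (N) makes directions of zero curvature almost tangent to $S$, so that one can travel inside $S$ along them. We use a standard viability argument (cf. [1]).

**Lemma 4.1.** *Let $S$ be closed, $x\in S$, $u\in\mathbb R^n$ and $\varepsilon,T>0$. Suppose that $\operatorname{dist}(u,T_S(p))<\varepsilon$ for all $p\in S\cap(x+[0,T]B_\varepsilon(u))$. Then $S$ meets $x+TB_\varepsilon(u)$.*

**Proof.** Let $t$ be the largest number in $[0,T]$ for which $x+tB_\varepsilon(u)$ contains a point $p\in S$. If $t<T$, then (5) gives $\tau\in(0,T-t)$ with $\operatorname{dist}(p+\tau u,S)<\varepsilon\tau$. Then $S$ meets $x+(t+\tau)B_\varepsilon(u)$, a contradiction. ∎

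Let $0$ be a local minimizer with derivatives $(v,Q)$. Suppose that $y_k\in P\setminus\{0\}$, $y_k\to0$, $y_k/\|y_k\|\to z$ and $f(y_k)=O(\|y_k\|^2)$. Taylor expansion and $\langle v,y_k\rangle\ge0$ give
$$z\in C,\qquad\tfrac12Q[z]\le\liminf_k f(y_k)/\|y_k\|^2. \tag{13}$$
In particular $T_S(0)\subset Z$. Under (N), inequality (6) at $0$ gives $T_S(0)=Z$.

**Proposition 4.2.** *Assume* (N). *Let $z$ be a convex direction with $\|z\|=1$, and write $L:=L_z$ and $G:=C_z=\{y\mid\ell_i(y)\ge0,\ i=1,\dots,N\}$. Then $\operatorname{dist}(tz,S)=o(t)$ as $t\downarrow0$.*

*Suppose further that $y_k\in P\setminus S$, $y_k\to0$, $y_k/\|y_k\|\to z$ and $f(y_k)/\operatorname{dist}(y_k,S)^2\to\beta<\infty$. Along a subsequence there are $x_k\in S\cap G$, $r_k>0$ and $d_k\to d$ such that*
$$x_k\to0,\qquad x_k/\|x_k\|\to z,\qquad r_k=o(\|x_k\|),\qquad\ell_i(x_k)/r_k\to b_i\in[0,\infty],$$
*and, with $D:=\{w\mid\ell_i(w)\ge-b_i\text{ for all }i\}$, the following hold:*

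*(a) every $\ell_i$ that vanishes at $x_k$ vanishes on $L$;*

*(b) $x_k+r_kd_k\in G$ and $\limsup_kf(x_k+r_kd_k)/r_k^2\le\beta$;*

*(c) $\operatorname{dist}(x_k+r_ku,S)=o(r_k)$ for every $u\in L\cap D$;*

*(d) $d\in D$ and $\operatorname{dist}(d,L\cap D)\ge1$.*

**Proof.** Take $W$ from Lemma 2.5. Let $I$ index the $\ell_i$ that do not vanish identically on $L$, and define the open convex cone
$$U:=\{x\in W\mid\ell_i(x)>0\text{ for }i\in I\}.$$
Fix $\bar u\in\operatorname{ri}Z_z$, so that $\ell_i(\bar u)>0$ for $i\in I$.

If $x\in S\cap U$ is small, then $x\in G$. For $u\in L$ and small $|t|$ we have $x+tu\in G\cap W\subset P$, so $u\in C(x)$. Since $Q[u]=0$, inequality (6) gives
$$\operatorname{dist}(u,T_S(x))\to0\quad\text{as }x\to0\text{ in }S\cap U,\qquad\text{for each }u\in L. \tag{14}$$

For small $\theta>0$, the vector $u:=z+\theta\bar u$ belongs to $Z\cap U\cap L$. Since $Z=T_S(0)$, there are points $p_j\in S\cap U$ with $p_j\to0$. Let $\varepsilon>0$ be so small that $B_\varepsilon(u)\subset U$. Then $p_j+[0,T]B_\varepsilon(u)\subset U$. By (14), Lemma 4.1 applies at $p_j$ for all small $T$ and large $j$. Letting $j\to\infty$, we see that $S$ meets $TB_\varepsilon(u)\subset U$ for all small $T>0$. As $\theta$ and $\varepsilon$ can be arbitrarily small,
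$$\operatorname{dist}(tz,S\cap U)=o(t). \tag{15}$$
This proves the first assertion.

Now put $r_k:=\operatorname{dist}(y_k,S\cap U)\ge\operatorname{dist}(y_k,S)>0$. By (15), $r_k=o(\|y_k\|)$. Choose $x_k\in S\cap U$ with $\|x_k-y_k\|\le2r_k$, and let $y_k'\in P\cap G$ be given by Lemma 2.5. Then
$$0\le f(y_k')\le f(y_k)\le(\beta+o(1))r_k^2,\qquad\|y_k-y_k'\|\le\frac{f(y_k)}{c\|y_k\|}=o(r_k).$$
Set $d_k:=(y_k'-x_k)/r_k$ and pass to a subsequence along which the stated limits exist. This gives (a), (b) and $d\in D$.

Let $u\in L\cap D$ and $\theta>0$. For small $\varepsilon>0$ and large $k$, the ball $x_k+r_kB_\varepsilon(u+\theta\bar u)$ lies in $U$. Indeed, $r_k=o(\|x_k\|)$, and $b_i+\ell_i(u)+\theta\ell_i(\bar u)>0$ for $i\in I$. By convexity, $U$ also contains $x_k+[0,r_k]B_\varepsilon(u+\theta\bar u)$. So (14) and Lemma 4.1 show that the ball meets $S$ for large $k$. It follows that
$$\operatorname{dist}(x_k+r_ku,S\cap U)=o(r_k),$$
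which proves (c). Finally, $r_k=\operatorname{dist}(y_k,S\cap U)\le r_k\|d-u\|+o(r_k)$, which proves (d). ∎

**Theorem 4.3.** *Let $(v,Q)$ be admissible, and suppose that every $z\in Z\setminus\{0\}$ is a convex direction, as is the case when $C$ and $Z$ are convex. Then $(v,Q)$ is gap-free if and only if $(\mathrm F_z)$ holds for every $z\in Z\setminus\{0\}$.*

**Proof.** Necessity is Theorem 3.3. For sufficiency, suppose that $f$ satisfies (N) but not (2). Then there are $y_k\in P\setminus S$ with $y_k\to0$ and $f(y_k)/\operatorname{dist}(y_k,S)^2\to0$. We may assume that $y_k/\|y_k\|\to z$, and $z\in Z$ by (13). Apply Proposition 4.2 with $\beta=0$. By (d), $d\notin L$. We construct a stationary flat that violates $(\mathrm F_z)$.

*Step 1: limits of the gradients.* We may assume that the set of indices active at $x_k$ does not depend on $k$. Let $E$ be the common kernel of the corresponding $\ell_i$. Then $x_k\in E$, and $L\subset E$ by (a). Near $x_k$, the set $P$ contains $x_k+E$. Hence $\mu_k:=\nabla f(x_k)/r_k$ lies in $E^\perp$, and $\nabla^2f(x_k)$ is positive semidefinite on $E$. In the limit, so is $Q$. As $Q[\cdot]$ vanishes on $L$, we obtain $QL\perp E$.

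Let $e_1,\dots,e_s$ generate $G$. If $p\in S\cap W$ is small, then $p+te_j\in G\cap W\subset P$ for small $t>0$, so $\nabla f(p)e_j\ge0$. We may therefore assume that $\langle\mu_k,e_j\rangle\to m_j\in[0,\infty]$. For $u\in L\cap D$, part (c) gives points $p_k=x_k+r_ku+o(r_k)$ in $S\cap W$. Since $\nabla f(p_k)/r_k=\mu_k+Qu+o(1)$,
$$m_j+\langle Qu,e_j\rangle\ge0\qquad\forall u\in L\cap D,\ j=1,\dots,s. \tag{16}$$

Next, $d_k\in E+G$ by (b). By Hoffman's bound we can write $d_k=w_k+\sum_j\alpha_{jk}e_j$ with bounded $w_k\in E$ and bounded $\alpha_{jk}\ge0$. We may assume that $\alpha_{jk}\to\alpha_j$, so that $d-\sum_j\alpha_je_j\in E$. Taylor expansion gives
$$f(x_k+r_kd_k)/r_k^2=\sum_j\alpha_{jk}\langle\mu_k,e_j\rangle+\tfrac12Q[d]+o(1).$$
By (b), $\alpha_j=0$ whenever $m_j=\infty$, and
$$\sum_{j:\,m_j<\infty}\alpha_jm_j+\tfrac12Q[d]\le0. \tag{17}$$

*Step 2: replacing infinite limits by large numbers.* We use the following fact. If $\xi_k$ lies in a subspace and finitely many linear functionals have finite limits along $\xi_k$, then an $o(1)$ correction of $\xi_k$ within the subspace makes these functionals equal to their limits.

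Applied to $x_k/r_k\in E$, this gives $a\in E$ such that $\ell_i(a)=b_i$ when $b_i<\infty$, while the other $\ell_i(a)$ are as large as we please. Since $d\in D$, we can arrange that
$$a\in G,\qquad a+d\in G,\qquad G-a\subset D.$$
Applied to $\mu_k$, the same fact gives $\mu\in E^\perp$ such that $\langle\mu,e_j\rangle=m_j$ when $m_j<\infty$, while the other $\langle\mu,e_j\rangle$ are as large as we please. By (16) and Lemma 2.4(iii), we can arrange that $\mu+Qu$ is nonnegative on $G$ for all $u\in L\cap(G-a)$.

*Step 3: the stationary flat.* Put $q:=\mu-Qa$. For $u\in L\cap(G-a)$, the gradient of $h_q$ at $a+u$ is $\mu+Qu$. It is nonnegative on $G$ and orthogonal to $a+u\in E$. So the flat $(a+L)\cap G$ is $q$-stationary. The point $a+d\in G$ lies outside it, and (17) gives
$$h_q(a+d)-h_q(a)=\langle\mu,d\rangle+\tfrac12Q[d]\le0.$$
This contradicts $(\mathrm F_z)$. ∎

When $Z=\{0\}$, the criterion is vacuous and we recover the classical result for isolated solutions. For smooth solution sets of positive dimension, the answer is different.

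**Corollary 4.4.** *Let $(v,Q)$ be admissible, with $C$ convex and $Z$ a nonzero subspace. Then $(v,Q)$ is gap-free if and only if $Q[d]>0$ for all $d\in\operatorname{span}C\setminus Z$.*

**Proof.** For $z\in Z\setminus\{0\}$, both $z$ and $-z$ minimize $Q[\cdot]$ on $C$. Hence $T_C(z)=C$ and $Qz\perp C$, so that $C_z=C$ and $Z_z=Z$. Apply Theorem 4.3 and Lemma 2.7. ∎

For a nonlinear program under LICQ, this is Robinson's strong second-order condition [14], taken modulo $Z$. When $Z$ is not a subspace, definiteness is no longer necessary.

**Example 4.5.** Let $P=\mathbb R_+^2\times\mathbb R$, $v=0$ and $Q[d]=2d_1d_2+d_2^2$. Then $Z=\{d\in P\mid d_2=0\}$. If $z_1>0$, then $C_z=L_z$ and $(\mathrm F_z)$ holds by Lemma 2.7. If $z_1=0$, then $C_z=P$ and the flats are the sets $\{y\in P\mid y_2=s\}$. Such a flat is $q$-stationary only if $s=0$, $q_1=q_3=0$ and $q_2\ge0$. In that case it equals $\operatorname{argmin}_Ph_q$. So $(v,Q)$ is gap-free, although $Q$ is indefinite on $\operatorname{span}C$.

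We now give the classification by the gradient alone, which needs no convexity assumption.

**Theorem 4.6.** *Let $v$ be nonnegative on $P$ and $C=P\cap v^\perp$. The following are equivalent.*

*(i) Condition* (N) *implies* (2) *for every $C^2$ function $f$ with $\nabla f(0)=v$ that has a local minimum on $P$ at $0$.*

*(ii) $T_C(z)$ is a half-subspace for every $z\in C\setminus\{0\}$.*

*In this case, every such $f$ that satisfies* (N) *has growth modulus* (4), *with $Q=\nabla^2f(0)$.*

**Proof.** Corollary 3.4 shows that (i) implies (ii). Assume (ii), and let $f$ satisfy (N). For $z\in Z\setminus\{0\}$, the cone $C_z$ is a half-subspace, so $C_z\cup(-C_z)=\operatorname{span}C_z$. Hence $Q$ is positive semidefinite on $\operatorname{span}C_z$, the direction $z$ is convex, and $L_z$ is the null space of the restricted form.

Let $\kappa_0$ denote the number (4), which is positive by Lemma 2.3. Put
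$$\beta:=\liminf_{y\to0,\ y\in P\setminus S}\frac{f(y)}{\operatorname{dist}(y,S)^2}.$$
It suffices to prove that $\beta=\kappa_0$. The necessary condition (6) at $0$, together with $T_S(0)=Z$, gives $\beta\le\kappa_0$. For the reverse inequality, assume that $\beta<\infty$ and take a sequence $y_k$ realizing it, with $y_k/\|y_k\|\to z$. By (13), $z\in C$.

Suppose first that $z\notin Z$. The first assertion of Proposition 4.2 gives $\limsup_k\operatorname{dist}(y_k,S)/\|y_k\|\le\operatorname{dist}(z,Z)$. Then (13) yields $\frac12Q[z]\le\beta\operatorname{dist}(z,Z)^2$, so $\kappa_0\le\beta$.

Now suppose that $z\in Z$. Apply Proposition 4.2 with $G=\{y\in V\mid\ell(y)\ge0\}$, where $V=\operatorname{span}G$. Then $D=\{w\in V\mid\ell(w)\ge-b\}$ for some $b\in[0,\infty]$. The segment from $x_k$ to $x_k+r_kd_k$ lies in $G\cap W\subset P$, so $\nabla f(x_k)d_k\ge0$. Hence (b) gives $Q[d]\le2\beta$.

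We claim that there is $w\in G$ with $Q[w]=Q[d]$ and $\operatorname{dist}(w,Z_z)\ge1$. If $\ell$ vanishes on $L$, then $Z_z=L\subset D$, and by (d) one of $\pm d$ will do. Otherwise, choose $u\in L$ with $\ell(u)=\ell(d)$ and put $w:=d-u$. Then $u+Z_z\subset L\cap D$, and (d) again proves the claim.

For small $t>0$, we now have $z+tw\in C$, $Q[z+tw]\le2\beta t^2$ and $\operatorname{dist}(z+tw,Z)\ge t$. Therefore $\kappa_0\le\beta$. ∎

Under MPCC-LICQ, the critical cone is linearly isomorphic to $\mathbb R^l\times\mathbb R_+^k\times\Delta^p$, where $\Delta:=\{y\in\mathbb R^2_+\mid y_1y_2=0\}$. For a nonlinear program under LICQ, $p=0$ and $k$ is the number of active inequalities with zero multiplier.

**Corollary 4.7.** *For such a critical cone, assertion (i) of Theorem 4.6 holds exactly when $p=0$ and $k\le1$, or $(l,k,p)=(0,2,0)$, or $(l,k,p)=(0,0,1)$.*

**Proof.** In the listed cases (ii) is immediate. In every other case, the cone is the product of $\mathbb R^2_+$ or $\Delta$ with a nonzero cone. Then (ii) fails at any nonzero $z$ whose component in the first factor is zero. ∎

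Since (ii) always holds when $n\le2$, Example 3.1 has the fewest variables and inequality constraints possible under LICQ.

Theorem 4.6 does not restrict how the multipliers vary along $S$. For instance, minimize $x_1^2+x_1x_2^2$ subject to $x_1\ge0$, and take $d=(1,0)$. At the solutions $(0,t)$ with $t\ne0$, we have $0<\nabla f(0,t)d=t^2\to0$, while $d$ stays at distance $1$ from the critical cone. So uniform approximation of critical cones fails, as does the first-order hypothesis of [10, Theorem 4.4]. Theorem 4.6 applies and gives modulus $1$.

The last example shows that Assumption 2.1 cannot be replaced by Robinson's constraint qualification.

**Example 4.8.** Minimize $x_4$ over $\mathbb R^4$ subject to the two constraints
$$x_4\ge(x_1+x_2-x_3^2)^2\pm x_1x_2+x_2^4.$$
Robinson's constraint qualification holds, $S=\{(t^2,0,t,0)\mid t\in\mathbb R\}$, and $C(0)=\mathbb R^3\times\{0\}$ is a subspace. At the origin, every $w\in T^2_\Phi(0;d)$ with $d\in C(0)$ satisfies
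$$w_4\ge2(d_1+d_2)^2+2|d_1d_2|\ge d_1^2+d_2^2.$$
For $t\ne0$, critical directions have $d_2=d_4=0$, and averaging the constraints gives $w_4\ge2(d_1-2td_3)^2$. Thus (N) holds with $\kappa=\frac12$. The feasible points $(0,t^2,t,t^8)$ show that (2) fails.

## 5 Conclusions

Under Assumption 2.1, we have determined all gradients for which the neighborhood necessary condition of [4, 10] characterizes second-order weak sharp minima, and we have computed the growth modulus in those cases. We have also classified the gradient–Hessian pairs whose cones $C_z$ and $Z_z$ are convex. Theorem 3.5 shows that no stronger condition of the same form works for all problems.

Two questions remain open. We have not classified individual pairs with a nonconvex $C_z$ or $Z_z$, although Theorem 3.3 and Proposition 3.2 give obstructions for them. We also do not know whether smoothness of the critical cone is the right criterion for nondegenerate second-order cone and semidefinite constraints.
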